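\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\tr{\mathrm{tr}}
\def\cov{\mathrm{cov}}
\def\ARE{\mathrm{ARE}}
\def\D{\mathcal{D}}
\def\W{\mathcal{W}}
\def\cd{\stackrel{d}{\rightarrow}}
\def\cp{\stackrel{p}{\rightarrow}}

\begin{document}
\begin{frontmatter}

\title{A Staircase of Maximin Powers for High Dimensional Mean Tests
under Randomly Scaled Skewed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the advantage of sign methods over the high dimensional
$t$-test remains when the noise may be skewed. The noise is a positive random scale,
with a fixed law and finite moments of orders $\pm2$, times an independent centered
$p$-vector whose projections have bounded moments and whose norm has relative
fluctuations $O(p^{-\gamma/2})$, $0<\gamma\le1$. The sign and signed rank tests keep
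their level throughout this model if and only if $n=o(p^{1/2+\gamma})$. For every
polynomial rate of growth of $n$ in $p$, we find the asymptotic maximin local power
among all tests, and we attain it with a test that needs to know only $\gamma$. The
maximin efficiency relative to the $t$-test can change only at
$n\asymp p^{1/2+\gamma k}$, $k=1,2,\ldots$. For the scale law of a multivariate $t_\nu$
distribution, $\nu>2$, it falls at each of these thresholds and tends to one. For $t_3$
its values are $3,\ 1.54,\ 1.35,\ 1.27,\ldots$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that we wish to test whether a mean vector is zero, and that the dimension $p$
grows with the sample size $n$. The high dimensional $t$-test of Bai and Saranadasa
(1996) and Chen and Qin (2010), called CQ below, requires no symmetry, but it is
inefficient under heavy tailed elliptical noise. Wang, Peng and Li (2015) showed that a
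spatial sign test (SS) does better there. Feng (2018) compared both tests with a spatial
signed rank test (SR), and ranked SS first, SR second and CQ last. Feng, Liu and Ma
(2021) improved on SS by weighting each sign with the inverse norm of the observation,
and proved that this is the best radial weight under ellipticity.

These comparisons treat the sign methods as tests of the mean, which is justified by
symmetry. Symmetry also underlies the results of Paindaveine and Verdebout (2016), valid
for all growth rates of $n$ and $p$, and the recent work of Feng (2026) and Zhao, Zhang
and Feng (2026). Feng (2018) examined two non-elliptical factor models by simulation,
but both have symmetric factors. The work closest to ours is that of Chakraborty and
Chaudhuri (2017). They compared the three kinds of tests for a weakly dependent vector
multiplied by a random scale, letting $p\to\infty$ first, and showed that the random
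scale is what gives signs and ranks their advantage. We ask whether that advantage
survives skewness when $n$ and $p$ grow together and, if it does not, whether some other
test can recover it.

We work in a randomly scaled model, given by (C1)--(C3) below. The scale has a fixed
law, and the vector that it multiplies has projections with bounded moments and a norm
with relative fluctuations $O(p^{-\gamma/2})$. The usual factor models have $\gamma=1$.
We first show that SS and SR are valid throughout the model exactly when
$n=o(p^{1/2+\gamma})$.

Our main contribution is the exact maximin local power in this model. When
$p^{1/2+\gamma k}=O(n)$ and $n=o(p^{1/2+\gamma(k+1)})$, the first condition being dropped
for $k=0$, the maximin asymptotic relative efficiency (ARE) with respect to CQ is a
constant $\ARE_k$. This constant is the value of a quadratic problem with $k$ linear
constraints. It is attained by a weighted sign test whose weight is learned from the
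data, and no test of any form does better. The value $\ARE_0$ is the efficiency of the
inverse norm sign test. For the scale law of a multivariate $t$ distribution with finite
variance, $\ARE_k$ decreases strictly to one. In that case there are infinitely many
phase transitions, the bias of sign methods cannot be corrected without a first order
loss of worst case power, and the $t$-test is itself maximin once $n$ outgrows every
power of $p$. For scale laws that are not absolutely continuous, such as those of finite
normal mixtures, nothing is lost at any polynomial rate.

Two ideas are borrowed. Our constraints are a form of higher order orthogonality
(Waterman and Lindsay, 1996; Mackey, Syrgkanis and Zadik, 2018), and they come from an
expansion like those used for small measurement errors (Chesher, 1991). The bound for all
tests uses the mixture method (Ingster and Suslina, 2003), with a Hermite calculation for
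a hidden direction as in Diakonikolas, Kane and Stewart (2017).

\section{High dimensional sign tests without symmetry}

Let $X_i=\theta+s_i\xi_i\in\mathbb{R}^p$, $i=1,\ldots,n$, where the pairs $(s_i,\xi_i)$
are independent copies of $(s,\xi)$, and the scalar $s>0$ is independent of $\xi$. We test
\[
H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0
\]
at a fixed level $\alpha\in(0,1)$. All limits and order symbols refer to $n\to\infty$ with
$p=p_n\to\infty$. Both $\theta$ and the law of $\xi$ may depend on $n$. Fix
$\gamma\in(0,1]$, and put $\delta=p^{-\gamma/2}$ and $\rho=\|\xi\|/\sqrt p$. We assume
the following.
\begin{enumerate}
\item[(C1)] The law $G$ of $s$ does not depend on $n$, and $E(s^2)+E(s^{-2})<\infty$.
\item[(C2)] $E(\xi)=0$, $\Sigma=\cov(\xi)$ has trace $p$, and
$\sup_{\|v\|=1}E|v^T\xi|^q=O(1)$ for each $q\ge2$.
\item[(C3)] $E|\rho-1|^q=O(\delta^q)$ for each $q\ge2$.
\end{enumerate}
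Thus $\theta$ is the mean, and heavy tails enter through $s$. By (C2), the eigenvalues of
$\Sigma$ are bounded and $\tr(\Sigma^2)\asymp p$. Conditions (C2) and (C3) hold with
$\gamma=1$ for $\xi=\Sigma^{1/2}Z$ if $\Sigma$ has trace $p$ and bounded eigenvalues, and
$Z$ has independent standardized entries, possibly skewed, with bounded moments of each
order. Normal $Z$ gives the multivariate $t$ and mixed normal distributions. Smaller
values of $\gamma$ allow stronger dependence among the squared coordinates.

The signal is measured by
\[
\Delta_n=\frac{n\|\theta\|^2}{\sqrt{2\tr(\Sigma^2)}},
\]
so local alternatives have $\|\theta\|$ of order $r_n=p^{1/4}n^{-1/2}$. The CQ test is
based on $\sum_{i\ne j}X_i^TX_j$. By Lemma \ref{clt} in the Appendix, it is valid under
(C1)--(C3) for all growth rates, and its power tends to
$\Phi\{-z_\alpha+\Delta/E(s^2)\}$ when $\Delta_n\to\Delta$. Here
$z_\alpha=\Phi^{-1}(1-\alpha)$.

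Let $U(x)=x/\|x\|$, with $U(0)=0$. The statistics $T_{SS}$ and $T_{SR}$ are the averages
of $U(X_i)^TU(X_j)$ and of $U(X_i+X_j)^TU(X_k+X_l)$ over distinct indices. Put
\[
a_1=\frac{s_1}{(s_1^2+s_2^2)^{1/2}},\qquad \tau=E[\{E(a_1\mid s_1)\}^2],\qquad
\lambda=\frac{\{E(a_1^3)\}^2}{\tau}.
\]
The SS and SR tests reject when, respectively,
\[
Z_{SS}=\frac{np\,T_{SS}}{\sqrt{2\tr(\Sigma^2)}}\quad\text{and}\quad
Z_{SR}=\frac{np\,T_{SR}}{4\tau\sqrt{2\tr(\Sigma^2)}}
\]
exceed $z_\alpha$. Ratio consistent estimators may replace the denominators. For constant
$s$ we have $\tau=1/2$, which gives the normalization in Feng (2018). Skewness acts through
\[
b=\tfrac12E\{(\rho^2-1)\xi\},\qquad D_n=\frac{n\|b\|^2}{\sqrt{2\tr(\Sigma^2)}},
\]
where $\|b\|=O(\delta)$ by (C2) and (C3).

\begin{thm}\label{size}
Assume (C1)--(C3) and $H_0$. If $n=O(p^{1/2+\gamma})$, then
\[
Z_{SS}-D_n\cd N(0,1),\qquad Z_{SR}-\lambda D_n\cd N(0,1).
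\]
If $n/p^{1/2+\gamma}\to\infty$ and $\liminf\|b\|/\delta>0$, both statistics tend to
infinity in probability. Each test has asymptotic level $\alpha$ along all null sequences
satisfying (C1)--(C3) if and only if $n=o(p^{1/2+\gamma})$.
\end{thm}

For example, i.i.d.\ standardized coordinates with third moment $\kappa_3$ give
$D_n=\kappa_3^2n/(4\sqrt2\,p^{3/2})$. Since $E(a_1^3)<E(a_1)\le\sqrt\tau$, we always have
$\lambda<1$, and $\lambda=1/4$ for constant $s$. So SR is less distorted than SS, although
the two break down at the same rate.

To go beyond this rate, consider weighted observations $w(R)X$, where $R=\|X\|/\sqrt p$.
Write $\D w(x)=xw'(x)$ and
\[
L_j(w)=E\{s\,\D^jw(s)\}.
\]
Under $H_0$ we have $R=s\rho$. If $E\{w(R)X\}$ is expanded in powers of $\log\rho$, the
$j$th term has norm of order at most $|L_j(w)|\delta^j$. It can be as large as a
detectable shift once $\delta^j$ reaches $r_n$, that is, once $n$ reaches
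$p^{1/2+\gamma j}$. This leads us to define, for $k=0,1,\ldots$,
\begin{equation}\label{Ik}
I_k=\sup\big\{E[2w(s)-s^2w(s)^2]:\ w\in C_c^\infty(0,\infty),\ L_1(w)=\cdots=L_k(w)=0\big\}.
\end{equation}
By rescaling $w$, this is also the supremum of $\{Ew(s)\}^2/E\{s^2w(s)^2\}$ under the same
constraints.

Our test solves the sample version of (\ref{Ik}). Put
\[
N=\min\{n,\ p,\ p^{1/2+\gamma(k+1)}/n\},\qquad B=\max(2,\log N),\qquad m=\lceil n/B\rceil.
\]
Let $\W_n$ consist of the $C^k$ functions $w$ that vanish outside $[1/B,B]$ and for which
$w,\D w,\ldots,\D^kw$ are bounded by $B$ and are $B$-Lipschitz in $\log x$. Let $P_m$
denote the average over the first $m$ observations. Take $\hat w$ to be a measurable
maximizer over $\W_n$ of
\[
P_m\{2w(R)-R^2w(R)^2\}\quad\text{subject to}\quad P_m\{R\,\D^jw(R)\}=0,\quad 1\le j\le k.
\]
The feasible set contains zero and is convex and compact in $C^k$, so such a maximizer
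exists. With $\psi_i=\hat w(R_i)X_i$, reject $H_0$ when
\[
Z_k=\frac{\sum^*\psi_i^T\psi_j}{\{2\sum^*(\psi_i^T\psi_j)^2\}^{1/2}}>z_\alpha ,
\]
where $\sum^*$ runs over distinct $i,j>m$ and $0/0=0$. The test uses no knowledge of $G$,
$\Sigma$ or the skewness.

\begin{thm}\label{attain}
Assume (C1)--(C3), fix $k\ge0$, and let $n=o(p^{1/2+\gamma(k+1)})$. If
$\Delta_n\to\Delta\in[0,\infty)$, then
\[
Z_k\cd N(I_k\Delta,1).
\]
In particular, the test has asymptotic size $\alpha$ and asymptotic power
$\Phi(-z_\alpha+I_k\Delta)$.
\end{thm}

\section{Power comparison}

As in Feng (2018), the ARE of two tests is the ratio of the drifts in their power
functions. The ARE of the test $Z_k$ with respect to CQ is therefore
\[
\ARE_k=I_k\,E(s^2).
\]
Lemma \ref{dual} in the Appendix gives
$E(s^2)E(s^{-2})=\ARE_0\ge\ARE_1\ge\cdots\ge1$.

One might hope to avoid the constraints in (\ref{Ik}), for instance by estimating the bias
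from third moments and subtracting it. Our main theorem shows that no such method gives a
larger worst case power. Fix $G$, $\gamma$ and $(p_n)$. Call a sequence of tests
\emph{valid} if its rejection probability has upper limit at most $\alpha$ along every null
sequence satisfying (C1)--(C3) with this $G$. The tests may be randomized and may depend on
$G$. Define the maximin power by
\[
\beta^*(\Delta)=\sup_{\text{valid }(\phi_n)}\ \inf\ \liminf_{n\to\infty}E(\phi_n),
\]
where the infimum is over sequences satisfying (C1)--(C3), with this $G$ and with
$\Delta_n\to\Delta$.

\begin{thm}\label{main}
Let $G$ satisfy (C1), and fix $k\ge0$ and $0<\Delta<\infty$. If $k\ge1$, assume that
$p^{1/2+\gamma k}=O(n)$. For every valid sequence $(\phi_n)$ there are alternatives
satisfying (C1)--(C3), with identity $\Sigma$ and $\Delta_n=\Delta$, along which
\[
\limsup_{n\to\infty}E(\phi_n)\le\Phi(-z_\alpha+I_k\Delta).
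\]
If also $n=o(p^{1/2+\gamma(k+1)})$, then
\[
\beta^*(\Delta)=\Phi(-z_\alpha+I_k\Delta),
\]
and the test $Z_k$ is asymptotically maximin.
\end{thm}

There is no gap between the regimes: if $n$ is bounded by a power of $p$, every subsequence
has a further subsequence that lies in one of them. For $\gamma=1$ the thresholds are
$p^{3/2},p^{5/2},\ldots$. For $\gamma<1/2$ the first threshold is reached while $n$ is still
much smaller than $p$. The least favorable noise is mild. If $\gamma=1$, $k\ge1$ and
$n/p^{1/2+k}\to\infty$, the proof shows that the law of $\xi$ can be taken within $o(1)$ of
the standard normal law in total variation.

The next theorem evaluates the steps. Write $(x)_j=x(x+1)\cdots(x+j-1)$, and let
$\ARE_{SS}=\{E(s^{-1})\}^2E(s^2)$, the efficiency of SS under elliptical noise (Wang, Peng
and Li, 2015).

\begin{thm}\label{examples}
(a) Let $s^2$ be distributed as $\nu/\chi^2_\nu$ with $\nu>2$. Then
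\begin{equation}\label{tform}
\ARE_k=\frac{\nu}{\nu-2}-\ARE_{SS}\cdot\min_{x\in\mathbb{R}}\sum_{j=0}^k
\frac{\{(1/2)_j\}^2}{(\nu/2)_j\,j!}\Big(\frac1{1-2j}-x\Big)^2 .
\end{equation}
This sequence decreases strictly to one. If $\log n/\log p\to\infty$, then CQ is
asymptotically maximin.

(b) If $G$ satisfies (C1) and is not absolutely continuous, then $\ARE_k=\ARE_0$ for all $k$.

(c) If $G$ has density proportional to $s^{-2}\exp\{-c(s+1/s)\}$ with $c>0$, then
$\ARE_1=1$, while $\ARE_0\to\infty$ as $c\to0$.
\end{thm}

Part (c) shows that an arbitrarily large advantage over the $t$-test can vanish at a single
threshold. Table \ref{tab} gives values for scale laws considered in Feng (2018). In each
$t$ column, $\ARE_1$ is already well below $\ARE_{SS}$. The laws $t_4$ and MN give similar
efficiencies under symmetry. Beyond the first threshold, about four fifths of the maximin
gain over CQ is lost for $t_4$, and none is lost for MN.

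\begin{table}[ht]
\centering
\caption{Efficiencies with respect to CQ, computed from Theorem \ref{examples}. Here $t_\nu$
denotes the scale law in part (a), and MN has $P(s=1)=0.8$ and $P(s=3)=0.2$.}\label{tab}
\vspace{0.1cm}
\begin{tabular}{lcccccc}\hline\hline
 & $t_3$ & $t_4$ & $t_5$ & $t_6$ & $t_{10}$ & MN\\ \hline
$\ARE_{SS}$ (elliptical noise) & 2.546 & 1.767 & 1.509 & 1.381 & 1.189 & 1.953\\
$\ARE_0$ & 3.000 & 2.000 & 1.667 & 1.500 & 1.250 & 2.138\\
$\ARE_1$ & 1.545 & 1.215 & 1.118 & 1.075 & 1.023 & 2.138\\
$\ARE_2$ & 1.348 & 1.116 & 1.055 & 1.031 & 1.007 & 2.138\\
$\ARE_3$ & 1.268 & 1.080 & 1.034 & 1.017 & 1.003 & 2.138\\
$\lim_k\ARE_k$ & 1 & 1 & 1 & 1 & 1 & 2.138\\ \hline\hline
\end{tabular}
\end{table}

\section{Discussion}

Sign methods gain power in high dimensions because the norm of an observation nearly reveals
its scale. The small error that remains can be correlated with the direction of the
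observation. Theorem \ref{main} gives the exact cost of this correlation in the model
(C1)--(C3).

The result has several limits. It concerns worst case power, so it does not exclude larger
power at particular noise laws. The least favorable vectors have dependent coordinates, and
for $k\ge1$ we do not claim the same bound for the smaller model with independent factors.
The limits are pointwise in $G$, and $\gamma$ is taken as known. When $n$ outgrows every power
of $p$, we obtain the maximin power only if $\ARE_k\to1$. We have not studied the finite
sample behavior of $Z_k$.

\section{Appendix: Theorem Proofs}

For functions of $s$, $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner
product of $L^2(G)$. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the spectral and
Frobenius norms. The constant $C$ may change from line to line.

We use Theorem 1 of Hall (1984). Let $h=h_n$ be a symmetric degenerate kernel of i.i.d.\
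variables $Y_i$, and let $h^{(2)}(x,y)=E\{h(x,Y_1)h(y,Y_1)\}$. If
$E\{(h^{(2)})^2\}+n^{-1}E(h^4)=o[\{E(h^2)\}^2]$, then $\sum_{i<j}h(Y_i,Y_j)$ is asymptotically
normal with mean zero and variance $n^2E(h^2)/2$.

\begin{lemma}\label{clt}
Assume (C1)--(C3), and fix a nonzero $g\in L^2(G)$. Let $\psi_i=\psi_n(s_i,\xi_i)$ have the form
$\psi_i=\eta+g(s_i)\xi_i+\zeta_i$, where $\eta$ is nonrandom, $E(\zeta_i)=0$ and
$\|\cov(\zeta_i)\|_F=o(\sqrt p)$. Put
\[
A_n=\frac1{n-1}\sum_{i\ne j}\psi_i^T\psi_j,\qquad v_n=\|g\|_G^2\sqrt{2\tr(\Sigma^2)}.
\]
If $\|\eta\|=O(r_n)$, then
\[
\frac{A_n-n\|\eta\|^2}{v_n}\cd N(0,1),\qquad
\frac{2\sum_{i\ne j}(\psi_i^T\psi_j)^2}{n^2v_n^2}\cp1 .
\]
If $\|\eta\|/r_n\to\infty$, then $A_n/v_n\cp\infty$.
\end{lemma}

\noindent\emph{Proof.} With $\tilde\psi_i=\psi_i-\eta$,
\[
A_n=n\|\eta\|^2+2\sum_i\eta^T\tilde\psi_i+\frac1{n-1}\sum_{i\ne j}\tilde\psi_i^T\tilde\psi_j .
\]
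Since $\|\cov(\psi_i)\|_{op}=o(\sqrt p)$, the middle term has variance $o(n\|\eta\|^2\sqrt p)$, and
so is $o_P(n\|\eta\|^2+\sqrt p)$. Independent centered vectors $Y,Y'$ satisfy
$E(Y^TY')^2\le\|\cov(Y)\|_F\|\cov(Y')\|_F$. Hence $\tilde\psi_i^T\tilde\psi_j$ differs from
$h_{ij}=g(s_i)g(s_j)\xi_i^T\xi_j$ by a degenerate kernel with second moment $o(p)$. The last term
is thus $(n-1)^{-1}\sum_{i\ne j}h_{ij}+o_P(\sqrt p)$.

We have $E(h^2)=v_n^2/2\asymp p$. For bounded $g$, $E(h^4)\le CE\|\xi\|^4=O(p^2)$ and
$E\{(h^{(2)})^2\}=\|g\|_G^8\tr(\Sigma^4)=O(p)$, so Hall's theorem applies. For general $g$,
truncating $g$ at a high level changes the standardized sum by an amount that is small in $L^2$,
uniformly in $n$. This proves both claims about $A_n$.

If $\|\eta\|=O(r_n)$, the same bounds give $E(\psi_1^T\psi_2-h_{12})^2=o(p)$. The variables
$h_{12}^2/p$ are uniformly integrable, so by truncation the average of the $h_{ij}^2/p$ is within
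$o_P(1)$ of its mean. The triangle inequality gives the remaining claim. \hfill$\Box$

\medskip
Fix $k$. Let $g_k$ be the projection of $1/s$ on the closure in $L^2(G)$ of the functions $sw(s)$
with $w$ feasible in (\ref{Ik}), and put $f=1/s-g_k$. Let $Q$ be the finite measure on
$\mathbb{R}$ given by $Q(A)=E\{s\,1(\log s\in A)\}$. Then
$L_j(w)=\int(w\circ\exp)^{(j)}\,dQ$.

\begin{lemma}\label{dual}
Assume (C1).

(a) $I_k=\|g_k\|_G^2$, and there are constants $c_1,\ldots,c_k$ such that
\begin{equation}\label{mult}
E\{s\,w(s)f(s)\}=\sum_{j=1}^kc_jL_j(w)\qquad\text{for all }w\in C_c^k(0,\infty).
\end{equation}

(b) There are $\varphi_1,\ldots,\varphi_k\in C_c^\infty(0,\infty)$ with $L_j(\varphi_l)=1(j=l)$ for
$1\le j,l\le k$.

(c) $1/E(s^2)\le I_k\le I_0=E(s^{-2})$.
\end{lemma}

\noindent\emph{Proof.} (a) The criterion in (\ref{Ik}) equals $\|1/s\|_G^2-\|sw-1/s\|_G^2$, which
gives the value of $I_k$. On $C_c^\infty$, the left side of (\ref{mult}) is a linear functional
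that vanishes on the common kernel of $L_1,\ldots,L_k$. It is therefore a linear combination of
them. Mollification extends the identity to $C_c^k$.

(b) A linear relation among the $L_j$ would make the Fourier transform of $Q$, times a nonzero
polynomial, vanish identically. That transform is nonzero near the origin, so the $L_j$ are
linearly independent.

(c) The value of $I_0$ follows from the density of $C_c^\infty$ in $L^2(G)$. Take
$\chi\in C_c^\infty(\mathbb{R})$ with $\chi(0)=1$, and let $w_t(x)=\chi(t\log x)$. As
$t\downarrow0$, $L_j(w_t)\to0$ for $j\ge1$. The functions $w_t-\sum_lL_l(w_t)\varphi_l$ are
feasible, and their products with $s$ tend to $s$ in $L^2(G)$. Hence
$\|g_k\|_G\ge\langle1/s,s\rangle/\|s\|_G$. \hfill$\Box$

\subsection{Proof of Theorem \ref{size}}

Let $a_1,a_2\ge0$ be independent of $(\xi_1,\xi_2)$, with $a_1^2+a_2^2=1$. Put
$Y=a_1\xi_1+a_2\xi_2$, $S=\sqrt p\,U(Y)$ and
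\[
t=\|Y\|^2/p-1=a_1^2(\rho_1^2-1)+a_2^2(\rho_2^2-1)+2a_1a_2\,\xi_1^T\xi_2/p .
\]
By (C2), (C3) and $p^{-1/2}\le\delta$, we have $E|t|^q=O(\delta^q)$ for every $q$. On
$\{|t|\le1/2\}$, expand $S=Y(1+t)^{-1/2}$. The complementary event has probability smaller than any
power of $1/p$, and $\|S\|\le\sqrt p$. It follows that $v^T\{S-Y(1-t/2)\}$ is $O(\delta^2)$ in $L^2$,
uniformly over unit vectors $v$. Since $E(Yt)=2E(a_1^3+a_2^3)\,b$,
\begin{equation}\label{sexp}
\|E(S)+E(a_1^3+a_2^3)\,b\|=O(\delta^2),\qquad \|\cov(S-Y)\|_{op}=O(\delta^2).
\end{equation}

For SS, take $(a_1,a_2)=(1,0)$. Then $\psi_i=\sqrt p\,U(X_i)$ satisfies Lemma \ref{clt} with $g=1$
and $\|\eta+b\|=O(\delta^2)$, and $Z_{SS}=A_n/v_n$.

For SR, take $a_i=s_i/(s_1^2+s_2^2)^{1/2}$. Write the Hoeffding decomposition as
\[
\sqrt p\,U(X_i+X_j)=2\eta+V_i+V_j+\omega_{ij},
\]
and put $\psi_i=\eta+V_i$. By (\ref{sexp}), $\|\eta+E(a_1^3)b\|=O(\delta^2)$, and $\psi_i$ satisfies
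Lemma \ref{clt} with $g(s_1)=E(a_1\mid s_1)$. Also, $V_i$ and $\omega_{ij}$ have covariance matrices of
bounded spectral norm. The difference $pT_{SR}-4A_n/n$ is a fixed linear combination of the averages of
$\omega_{ij}^T\eta$, $\omega_{ij}^TV_k$ and $\omega_{ij}^T\omega_{kl}$. These kernels are completely
degenerate, of orders two, three and four, with second moments $O(1)$, $O(p)$ and $O(p)$. The
difference is therefore $O_P(n^{-1}+\sqrt p\,n^{-3/2})=o_P(\sqrt p/n)$, and $Z_{SR}=A_n/v_n+o_P(1)$.

If $n=O(p^{1/2+\gamma})$, then $\delta=O(r_n)$ and $n\delta^3/\sqrt p\to0$, so Lemma \ref{clt} gives
the two normal limits. Its last statement gives the divergence. If $n=o(p^{1/2+\gamma})$, then
$D_n\to0$ and both tests are valid.

For the converse, let $\xi=c\{(1+\delta\epsilon)Z+\epsilon v\}$. Here $Z$ is standard normal,
$\epsilon$ is an independent fair sign, $v$ is a unit vector, and $c=1+O(\delta^2)$ makes
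$\tr(\Sigma)=p$. Conditions (C2) and (C3) hold, and direct calculation gives $b=c^3(1+2/p)\delta v$.
Along a subsequence on which $n/p^{1/2+\gamma}$ has a limit in $(0,\infty]$, both limiting sizes
exceed $\alpha$. \hfill$\Box$

\subsection{Proof of Theorem \ref{attain}}

In this proof, $\lesssim$ denotes an inequality up to a constant times a fixed power of $B$, uniformly
over $w\in\W_n$. We have $N\to\infty$ and $\|\theta\|=O(r_n)$. Each of $n^{-1/2}$, $p^{-1/4}$, $\delta$
and $\delta^{k+1}/r_n$ is at most a negative power of $N$, and so absorbs any power of $B$.

\emph{Step 1: sample averages.} For $w\in\W_n$, let $F(x)$ be any of $w(x)$, $x^2w(x)^2$ and
$x\D^jw(x)$, $1\le j\le k$. The supremum, Lipschitz constant and total variation of $F$ are all
$\lesssim1$. With probability tending to one, the empirical distribution function of
$R_1,\ldots,R_m$ is uniformly within $Bm^{-1/2}$ of the true one. Fix any sequence of initial samples
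with this property. It suffices to prove the limit conditionally along this sequence, so we treat
$\hat w$ as nonrandom. Integration by parts and $|R-s\rho|\le\|\theta\|/\sqrt p=O(n^{-1/2})$ give
\begin{equation}\label{unif}
|P_mF(R)-EF(s\rho)|\lesssim n^{-1/2},\qquad |EF(s\rho)-EF(s)|\lesssim\delta .
\end{equation}

\emph{Step 2: the bias.} Let $W(x)=E\{s\hat w(se^x)\}$. Then $W^{(j)}(x)=E\{s\D^j\hat w(se^x)\}$ and
$W^{(j)}(0)=L_j(\hat w)$, and $W^{(k)}$ has Lipschitz constant $\lesssim1$. Put $u=\log\rho$ if
$|\rho-1|\le1/2$, and $u=0$ otherwise. By (C3), both $E|u|^q$ and $P(\rho\ne e^u)$ are $O(\delta^q)$ for
every $q\ge1$. The constraints on $\hat w$ and (\ref{unif}) therefore give
\[
|E\{e^uW^{(j)}(u)\}|\lesssim n^{-1/2}+\delta^{k+1},\qquad 1\le j\le k.
\]
Expand $W^{(j)}$ about zero and use $1/2\le e^u\le3/2$. This yields
\[
|L_j(\hat w)|\lesssim n^{-1/2}+\delta^{k+1-j}+\sum_{l=j+1}^k\delta^{l-j}|L_l(\hat w)| .
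\]
By downward induction from $j=k$,
\begin{equation}\label{Lj}
|L_j(\hat w)|\lesssim n^{-1/2}+\delta^{k+1-j},\qquad 1\le j\le k.
\end{equation}
For a unit vector $v$, independence and $E(\xi)=0$ give
\begin{align*}
|E\{\hat w(s\rho)\,s\,v^T\xi\}|&\lesssim|E[\{W(u)-W(0)\}v^T\xi]|+\delta^{k+1}\\
&\lesssim\sum_{j=1}^k|L_j(\hat w)|\delta^j+\delta^{k+1}\lesssim n^{-1/2}+\delta^{k+1}.
\end{align*}
Since $n^{-1/2}=p^{-1/4}r_n$, we conclude that
\begin{equation}\label{bias}
\|E\{\hat w(s\rho)s\xi\}\|=o(r_n).
\end{equation}

\emph{Step 3: convergence of the weight.} Let $J(w)$ be the criterion in (\ref{Ik}). By Lemma
\ref{dual}(a) and (\ref{Lj}),
\[
J(\hat w)=I_k-\|s\hat w-g_k\|_G^2+2\sum_{j=1}^kc_jL_j(\hat w)=I_k-\|s\hat w-g_k\|_G^2+o(1).
\]
Let $w_0$ be feasible in (\ref{Ik}). By (\ref{unif}), $P_m\{R\D^jw_0(R)\}\to0$ and
$P_m\{R\D^j\varphi_l(R)\}\to1(j=l)$. So there are $t_l\to0$ such that, for large $n$,
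$w_0-\sum_lt_l\varphi_l$ satisfies the sample constraints and belongs to $\W_n$. The definition of
$\hat w$ and (\ref{unif}) give $J(\hat w)\ge J(w_0)-o(1)$. Taking the supremum over $w_0$ shows that
$\|s\hat w-g_k\|_G\to0$. In particular,
$E\hat w(R)=E\hat w(s)+o(1)\to\langle g_k,1/s\rangle=I_k$.

\emph{Step 4: the limit.} Write
\begin{align*}
\hat w(R)X-g_k(s)\xi={}&\hat w(R)\theta+\{\hat w(R)-\hat w(s\rho)\}s\xi\\
&+\{\hat w(s\rho)-\hat w(s)\}s\xi+\{s\hat w(s)-g_k(s)\}\xi .
\end{align*}
The second moment matrix of the first term has Frobenius norm $\lesssim\sqrt p/n$. We have
$|\hat w(R)-\hat w(s\rho)|\lesssim\|\theta\|/\sqrt p$ and $|\hat w(s\rho)-\hat w(s)|\lesssim|\rho-1|$.
With Step 3, this shows that the second moment matrices of the other three terms have spectral norm
$o(1)$. The covariance matrix of the sum thus has Frobenius norm $o(\sqrt p)$.

The mean of the second term has norm $o(r_n)$. By (\ref{bias}) and Step 3, $\eta=E\{\hat w(R)X\}$
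satisfies $\|\eta-I_k\theta\|=o(r_n)$. Apply Lemma \ref{clt} with $g=g_k$ to the last $n-m\sim n$
observations. The limiting drift is $I_k^2\Delta/\|g_k\|_G^2=I_k\Delta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

The last assertion follows from the first and Theorem \ref{attain}. To prove the first, we construct
skewness that cancels the part $f$ of $1/s=g_k+f$. Put $r^2=\Delta\sqrt{2p}/n$. If $k\ge1$, then
$r=O(\delta^k)$. We take $n$ large throughout.

\emph{Step 1: a function of the radius that imitates $f(s)$.} Let $\varepsilon=C_0\delta$, where the
constant $C_0$ is chosen below. Let $u=u_0+\varepsilon V$, where $V$ is standard logistic and independent
of $s$, and $u_0=O(\varepsilon^2)$ makes $E(e^{2u})=1$. Let $\kappa$ be the density of $u$, put
$K(x)=e^x\kappa(x)$, and define
\[
H(x)=\sum_{j=1}^k(-1)^jc_j\,K^{(j)}(x)/K(x).
\]
For $k=0$, both $H$ and $f$ vanish. Each derivative of the logistic density, divided by that density, is
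a polynomial in $\tanh(x/2)$ and so is bounded. The function $K$ and its derivatives decay exponentially.
Hence
\begin{equation}\label{Hprop}
\sup|H|\le C\varepsilon^{-k},\qquad E\{e^uH(u)\}=0,
\end{equation}
where $C$ does not depend on $C_0$. Let $\sigma=se^u$. We claim that
\begin{equation}\label{key}
E\{H(u)\mid\sigma\}=E\{f(s)\mid\sigma\}.
\end{equation}
For $w\in C_c^\infty(0,\infty)$, let $W(x)=E\{sw(se^x)\}$. Applying (\ref{mult}) to $w(e^x\,\cdot)$ gives
\[
\sum_{j=1}^kc_jW^{(j)}(x)=E\{s\,w(se^x)f(s)\}.
\]
Multiply by $K(x)$ and integrate. The right side becomes $E\{\sigma w(\sigma)f(s)\}$. After integration
by parts, the left side becomes $\int WKH=E\{\sigma w(\sigma)H(u)\}$. Since $w$ is arbitrary, (\ref{key})
follows.

\emph{Step 2: the hypotheses.} Under the null, let $\theta=0$ and $\xi=e^uZ$, where $Z$ is standard normal
in $\mathbb{R}^p$ and independent of $(s,u)$. Under the alternative indexed by a unit vector $v$, let
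$\theta=rv$ and $\xi=e^uZ$, where $(u,Z)$ is independent of $s$ and has density
\begin{equation}\label{dens}
1-e^{1/2}\,rH(u)\sin(v^TZ)
\end{equation}
with respect to its null law. By (\ref{Hprop}), we can choose $C_0$ so that $e^{1/2}r\sup|H|\le1$. Then
(\ref{dens}) is a probability density bounded by two. The second part of (\ref{Hprop}) gives $E(\xi)=0$.
Because the perturbation is odd in $Z$, the matrix $\Sigma$ is the identity and the law of $u$ is
unchanged. The bounds in (C2) and (C3) hold under the null, since $\rho=e^u\|Z\|/\sqrt p$ and
$\varepsilon+p^{-1/2}=O(\delta)$. They therefore hold under the alternatives, uniformly in $v$. Finally,
$\Delta_n=\Delta$.

Allow the test to observe $\sigma_i=s_ie^{u_i}$ as well. The law of $\sigma_i$ is the same under all these
hypotheses. Put
\[
Y_i=X_i/\sigma_i,\quad \mu_i=r/\sigma_i,\quad h_i=-rE\{f(s_i)\mid\sigma_i\},\quad d_i=\mu_i^2+h_i^2 .
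\]
By (\ref{key}), $|h_i|\le1$. Given $\sigma_i$, the vector $Y_i$ is standard normal under the null. Again by
(\ref{key}), its likelihood ratio under the alternative $v$ is $F_i(v^TY_i)$, where
\[
F_i(t)=\exp(\mu_it-\mu_i^2/2)\{1+e^{1/2}h_i\sin(t-\mu_i)\}.
\]

The variables $d_i/r^2=s_i^{-2}e^{-2u_i}+[E\{f(s_i)\mid\sigma_i\}]^2$ are uniformly integrable. Also,
\[
E(\mu_i+h_i)^2/r^2\le E\{1/\sigma-f(s)\}^2\to\|g_k\|_G^2=I_k .
\]
By the weak law of large numbers, the following bounds hold with probability tending to one, with
nonrandom right sides:
\begin{equation}\label{good}
\sum_id_i\le C\sqrt p,\quad \max_id_i\le o(\sqrt p),\quad
\Lambda_n:=\sum_i(\mu_i+h_i)^2\le\{I_k+o(1)\}\Delta\sqrt{2p}.
\end{equation}
Condition on any sequence of vectors $(\sigma_1,\ldots,\sigma_n)$ satisfying (\ref{good}).

\emph{Step 3: comparison with a normal shift.} Let
$\tilde F_i(t)=\exp\{(\mu_i+h_i)t-(\mu_i+h_i)^2/2\}$. Let $\ell$ and $\tilde\ell$ be the averages of
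$\prod_iF_i(v^TY_i)$ and $\prod_i\tilde F_i(v^TY_i)$ over uniformly distributed $v$. We show that
$E_0(\ell-\tilde\ell)^2\to0$, where $E_0$ is the conditional null expectation.

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $T$ be a standard normal variable. Put
$F_{ij}=E\{F_i(T)\mathrm{He}_j(T)\}$, and define $\tilde F_{ij}$ in the same way. Their generating functions
are
\[
\sum_jF_{ij}\frac{x^j}{j!}=E\{F_i(T)e^{xT-x^2/2}\}=e^{\mu_ix}(1+h_i\sin x),\qquad
\sum_j\tilde F_{ij}\frac{x^j}{j!}=e^{(\mu_i+h_i)x}.
\]
Both sequences begin with $1$ and $\mu_i+h_i$. Moreover, $|F_{ij}|\le\mu_i^j+|h_i|(1+\mu_i)^j$. Since
$|h_i|\le1$, both $F_{ij}^2$ and $\tilde F_{ij}^2$ are at most $C^j(d_i+d_i^j)$ for $j\ge1$.

For unit vectors $v,v'$ with inner product $\varrho$, Mehler's formula gives
\[
E_0\{F_i(v^TY_i)\tilde F_i(v'^TY_i)\}=\sum_jF_{ij}\tilde F_{ij}\varrho^j/j!,
\]
and similarly for the pairs $(F_i,F_i)$ and $(\tilde F_i,\tilde F_i)$. Denote any one of these three
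expectations by $M_i(\varrho)$. The coefficient bounds give
\[
0\le M_i(\varrho)\le\exp(Cd_i|\varrho|)
\]
for all $\varrho\in[-1,1]$, and
\[
|M_i(\varrho)-1-(\mu_i+h_i)^2\varrho|\le C(d_i+d_i^2)\varrho^2\quad\text{if }d_i|\varrho|\le1 .
\]
By (\ref{good}), in all three cases $\prod_iM_i(\varrho)\le\exp(C\sqrt p\,|\varrho|)$, and
$\prod_iM_i(\varrho)=\exp\{\Lambda_n\varrho+o(1)\}$ uniformly for bounded $\sqrt p\,|\varrho|$. For independent
uniform $v$ and $v'$, we have $E\exp(x\sqrt p\,\varrho)\le e^{x^2/2}$ for all real $x$. The three products are
thus uniformly integrable, and their differences tend to zero in probability. Their expectations are
$E_0(\ell^2)$, $E_0(\ell\tilde\ell)$ and $E_0(\tilde\ell^2)$. Hence $E_0(\ell-\tilde\ell)^2\to0$.

\emph{Step 4: the power bound.} If $\Lambda_n=0$, then $\tilde\ell=1$. Otherwise $\tilde\ell$ is an increasing
function of $\|\sum_i(\mu_i+h_i)Y_i\|^2/\Lambda_n$. This statistic is $\chi_p^2$ under the null, and is
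noncentral $\chi_p^2(\Lambda_n)$ under the law with density $\tilde\ell$. Apply the Neyman--Pearson lemma, the
normal approximation to these laws, (\ref{good}) and Step 3. A test of conditional size $a$ has conditional
power, averaged over $v$, at most
\[
\Phi\{\Phi^{-1}(a)+I_k\Delta\}+o(1).
\]
The error is uniform in $a\in[0,1]$, because the chi-square power functions are monotone in $a$ and their
limit is continuous. It is uniform over (\ref{good}), because the conditioning sequence was arbitrary. The
leading term is concave in $a$. By Jensen's inequality, the unconditional average power of a valid test has
upper limit at most $\Phi(-z_\alpha+I_k\Delta)$. For each $n$, choose a $v$ at which the power does not exceed
its average. This proves the theorem.

For the remark after the theorem, let $\gamma=1$, $k\ge1$ and $r=o(\delta^k)$. The same proof works with
$\varepsilon=(\delta r^{1/k})^{1/2}$. Then (\ref{dens}) tends uniformly to one. Also $pu^2\cp0$, so the total
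variation distance between the null laws of $e^uZ$ and $Z$ tends to zero. \hfill$\Box$

\subsection{Proof of Theorem \ref{examples}}

Suppose first that $Q$ has a smooth positive density, also written $Q$, and that
$P_j=(-1)^j(Q^{(j)}/Q)(\log s)$ belongs to $L^2(G)$ for $j\le k$. Integration by parts gives
$L_j(w)=\langle sw,P_j\rangle$. Then $g_k$ is orthogonal to $\mathcal N_k=\mathrm{span}(P_1,\ldots,P_k)$, and
$f\in\mathcal N_k$ by (\ref{mult}). So $f$ is the projection of $1/s$ on $\mathcal N_k$, and
$I_k=E(s^{-2})-\|f\|_G^2$. In (a) and (c) we also have $\langle s,P_j\rangle=(-1)^j\int Q^{(j)}=0$.

(a) Efficiencies are unchanged by rescaling $s$. Take $s=y^{-1/2}$, where $y$ has the gamma distribution with
shape $\nu/2$ and scale one. Then $Q(u)\propto y^{(\nu-1)/2}e^{-y}$ with $y=e^{-2u}$, so $P_j$ is a polynomial
in $y$ of degree exactly $j$. Hence $\mathcal N_k$ consists of the polynomials of degree at most $k$ that are
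orthogonal to $s$. If $\Pi_k$ is the projection on all polynomials of degree at most $k$, then
\[
\|f\|_G^2=\min_x\|\Pi_k(y^{1/2}-xy^{-1/2})\|_G^2 .
\]
By Rodrigues' formula, the coefficient of $y^c$, $c=\pm1/2$, on the $j$th orthonormal Laguerre polynomial is
$E(y^c)(-c)_j/\{(\nu/2)_j\,j!\}^{1/2}$. Since $(-1/2)_j/(1/2)_j=1/(1-2j)$, rescaling $x$ gives (\ref{tform}).

The minimizer in (\ref{tform}) has the sign of $\langle\Pi_ky^{1/2},\Pi_ky^{-1/2}\rangle$. By completeness of
the Laguerre polynomials, this inner product decreases in $k$ to $\langle y^{1/2},y^{-1/2}\rangle=1$. So the
minimizer is positive. For $k\ge1$, the term $j=k$ is then positive at the minimizer, and $\ARE_k<\ARE_{k-1}$.
Completeness also gives
\[
\|f\|_G^2\to\min_x\|1/s-xs\|_G^2=E(s^{-2})-1/E(s^2)\quad\text{as }k\to\infty,
\]
so $\ARE_k\to1$. If $\log n/\log p\to\infty$, the bound in Theorem \ref{main} holds for every $k$. Hence
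$\beta^*(\Delta)\le\Phi\{-z_\alpha+\Delta/E(s^2)\}$, which is the power of CQ.

(b) Equation (\ref{mult}) says that $\sum_j(-1)^jc_jQ^{(j)}=(f\circ\exp)\,Q$ in the sense of distributions.
Suppose that some $c_j\ne0$. Then $Q$ solves a linear differential equation of positive order with constant
coefficients, whose right side is a finite measure. Such a solution is a locally bounded function, so $G$ would
be absolutely continuous. Hence all $c_j$ vanish, $f=0$ and $I_k=I_0$.

(c) Here $Q(u)\propto\exp(-2c\cosh u)$ and $P_1=c(s-1/s)$. Orthogonality of $P_1$ to $s$ gives $E(s^2)=1$. Thus
$f=1/s-s$, $g_1=s$ and $\ARE_1=1$. On the other hand, $\ARE_0=E(s^{-2})=K_3(2c)/K_1(2c)$, where $K_j$ is the
modified Bessel function of the second kind. This ratio is asymptotic to $2/c^2$ as $c\to0$. \hfill$\Box$

\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Bai, Z.D., Saranadasa, H. 1996. Effect of high dimension: by an example of a two sample problem.
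Statist. Sinica 6, 311--329.

\item Chakraborty, A., Chaudhuri, P. 2017. Tests for high-dimensional data based on means, spatial signs and
spatial ranks. Ann. Statist. 45, 771--799.

\item Chen, S.X., Qin, Y.L. 2010. A two-sample test for high-dimensional data with applications to gene-set
testing. Ann. Statist. 38, 808--835.

\item Chesher, A. 1991. The effect of measurement error. Biometrika 78, 451--462.

\item Diakonikolas, I., Kane, D.M., Stewart, A. 2017. Statistical query lower bounds for robust estimation of
high-dimensional Gaussians and Gaussian mixtures. Proc. 58th IEEE Symposium on Foundations of Computer Science,
73--84.

\item Feng, L. 2018. Power comparison between high dimensional $t$-test, sign, and signed rank tests.
arXiv:1812.10625.

\item Feng, L. 2026. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\item Feng, L., Liu, B., Ma, Y. 2021. An inverse norm sign test of location parameter for high-dimensional data.
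J. Bus. Econom. Statist. 39, 807--815.

\item Hall, P. 1984. Central limit theorem for integrated square error of multivariate nonparametric density
estimators. J. Multivariate Anal. 14, 1--16.

\item Ingster, Yu.I., Suslina, I.A. 2003. Nonparametric Goodness-of-Fit Testing under Gaussian Models. Springer,
New York.

\item Mackey, L., Syrgkanis, V., Zadik, I. 2018. Orthogonal machine learning: power and limitations. Proc. 35th
International Conference on Machine Learning.

\item Paindaveine, D., Verdebout, T. 2016. On high-dimensional sign tests. Bernoulli 22, 1745--1769.

\item Wang, L., Peng, B., Li, R. 2015. A high-dimensional nonparametric multivariate test for mean vector.
J. Amer. Statist. Assoc. 110, 1658--1669.

\item Waterman, R.P., Lindsay, B.G. 1996. Projected score methods for approximating conditional scores.
Biometrika 83, 1--13.

\item Zhao, P., Zhang, X., Feng, L. 2026. Higher-order aggregation of spatial medians for high-dimensional
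location testing. arXiv:2612.31827.
\end{description}

\end{document}
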